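# Small World MCMC with Multiset Smoothing: Spectral Gap and a Sharp Threshold for the Mean-Field Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempering can mix slowly at a first-order phase transition. Guan and Stephens (2012) suggested that their STEEP sampler could avoid this by using the multiset sampler, which averages the density over $m$ copies of the state. We determine what this smoothing achieves. For every target with a positive density relative to a reference probability, and every $m$, the multiset sampler with one-copy Metropolis updates has a spectral gap at most 30 times that of an unsmoothed Small-World chain. On the critical mean-field Potts model with $q\ge3$ colours and $d$ sites, STEEP started from uniform configurations needs $e^{\Delta d-O(\log d)}$ updates with any ladder of multiset marginals. Here $\Delta>0$ is the exponent of the plain Metropolis chain. Smoothing can succeed if each block of $b$ sites has its own multiset. For mean-field Ising and Potts models in the ordered regime, with single-site updates, the relaxation time in sweeps drops from at least stretched exponential to polynomial when $\log m$ crosses
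$$\inf_{1<\alpha\le2}\Big\{bD_\alpha+\frac{\log(d/b)}{\alpha-1}\Big\},$$
where $D_\alpha$ is the Rényi divergence of an ordered phase from the uniform colour distribution. For these models, some $m$ gives a polynomial number of updates exactly when $b=O(\log d)$.

## 1. Introduction

Many samplers for multi-modal distributions reach the target through a family of easier distributions (Geyer, 1991; Kou et al., 2006). The STEEP sampler of Guan and Stephens (2012) uses the powers $\pi^{1/t}$. Its hottest chain is a Small-World chain (Guan and Krone, 2007), and each colder chain draws long-range proposals from the history of the next hotter one. Their analysis trades a gain of order $t^d$ in the exploring chain against a loss in the sampling chain.

In their discussion, Guan and Stephens point out that powers can fail at a phase transition, and they name the Ising and Potts models. They propose to use the multiset sampler of Leman et al. (2009) in place of powers, with the number of copies $m$ playing the role of temperature. The idea is attractive. The marginal law of one copy is at least $\pi/m$, so an idealized sampling chain fed with it has gap at least $1/m$ in every dimension. The question is whether the exploring chain gains anything. We know of no earlier spectral gap estimate for the multiset sampler.

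We give two answers. First, the proposal fails as stated. On any target, the multiset sampler improves the gap of a Small-World chain by at most a constant factor. On the critical mean-field Potts model it does not lower the exponent of the mixing time, even inside STEEP with any number of chains. Second, a blockwise version does cross the transition of this model, and we find the number of copies it needs for every block size.

We now fix notation. Let $u$ be a reference probability on a state space $\mathcal X$, and let the target be $\pi(d\sigma)=L(\sigma)u(d\sigma)$ with $L>0$. On a finite or bounded space, $u$ is normally uniform. On all of $\mathbb R^d$ the averaged density is not Lebesgue integrable, so a reference probability has to be supplied (Kim and MacEachern, 2015). A *proposal* $Q$ is a kernel that is reversible with respect to $u$; for uniform $u$ this means symmetric. The *Metropolis chain* accepts a move from $\sigma$ to $\sigma'$ with probability $\min\{1,L(\sigma')/L(\sigma)\}$.

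### 1.1 Spectral gap

For a kernel $P$ that is reversible with respect to $\mu$, put
$$\mathcal E_P(f)=\frac12\int\mu(d\sigma)P(\sigma,d\sigma')\,(f(\sigma')-f(\sigma))^2,\qquad \mathbf{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\operatorname{Var}_\mu f}.$$
Always $\mathcal E_P(f)\le2\operatorname{Var}_\mu f$. The absolute gap used by Guan and Stephens is at most $\mathbf{Gap}(P)$, and for the lazy version of $P$ it equals $\mathbf{Gap}(P)/2$. For a Metropolis chain, the measure in the integral may be replaced by $u(d\sigma)Q(\sigma,d\sigma')\min\{L(\sigma),L(\sigma')\}$.

### 1.2 Overlap and affinity

The *overlap* of two finite measures is $\omega(\mu,\nu)=\int\min(d\mu,d\nu)$, and their *affinity* is $\mathcal A(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. Affinity is multiplicative over products. For probability measures, Cauchy–Schwarz gives the standard inequalities
$$\tfrac12\mathcal A^2\le1-\sqrt{1-\mathcal A^2}\le\omega\le\mathcal A.\tag{1}$$
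Integrating $(\mu F-\nu F)^2\le2(F-\mu F)^2+2(F-\nu F)^2$ against $\min(d\mu,d\nu)$ gives
$$\omega(\mu,\nu)\,(\mu F-\nu F)^2\le2\operatorname{Var}_\mu F+2\operatorname{Var}_\nu F.\tag{2}$$

### 1.3 The mean-field Potts model

Let $u$ be uniform on $\mathcal X=\{1,\dots,q\}^d$. The *type* $x(\sigma)$ is the vector of colour frequencies. The set $\mathcal T$ of types has at most $(d+1)^q$ elements. With $|\cdot|$ the Euclidean norm, the model at inverse temperature $\beta$ is
$$w(\sigma)=\exp\Big\{\frac{\beta d}2\Big(|x(\sigma)|^2-\frac1q\Big)\Big\}\ge1,\qquad Z=\int w\,du,\qquad L=w/Z.$$
The case $q=2$ is the Ising model. Recolouring one site changes $w$ by a factor of at most $e^\beta$. We fix $q$ and $\beta$ and let $d\to\infty$. The letters $c,C$ denote positive constants that do not depend on $d$.

Let $p^0=(1/q,\dots,1/q)$, let $D(\cdot\|\cdot)$ be relative entropy, and put
$$G(x)=D(x\|p^0)-\frac\beta2\Big(|x|^2-\frac1q\Big),\qquad\beta_c=\frac{2(q-1)}{q-2}\log(q-1).$$
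By the *ordered regime* we mean $q=2$ and $\beta>2$, or $q\ge3$ and $\beta\ge\beta_c$. We use three known facts.

**(F1)** (Cover and Thomas, 2006.) For a probability vector $r$, the $r^{\otimes d}$-probability of type $x$ lies between $(d+1)^{-q}e^{-dD(x\|r)}$ and $e^{-dD(x\|r)}$.

**(F2)** (Ellis, 1985; Ellis and Wang, 1990.) In the ordered regime, the smallest solution $\xi_*$ of
$$\xi=\big(q-1+e^{\beta(1-q\xi)}\big)^{-1}\tag{3}$$
is less than $1/q$. Let $p^a$ have $a$th coordinate $1-(q-1)\xi_*$ and all other coordinates $\xi_*$. The global minimizers of $G$, called *phases*, are $p^1,\dots,p^q$, together with $p^0$ when $q\ge3$ and $\beta=\beta_c$. Under $\pi$, the law of the type converges to a mixture of point masses at the phases, all with positive weight.

**(F3)** (Harremoës and Topsøe, 2001.) If $y$ lies on the segment from $p^0$ to a vertex of the simplex and $|x|\ge|y|$, then $D(x\|p^0)\ge D(y\|p^0)$.

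We write $p=p^1$. The Rényi divergence from the uniform vector is
$$D_\alpha(r)=\frac1{\alpha-1}\log\sum_aq^{\alpha-1}r_a^\alpha,\qquad D_1(r)=D(r\|p^0).$$
It is continuous and nondecreasing in $\alpha$. We abbreviate $D_\alpha(p)$ to $D_\alpha$.

### 1.4 The Small-World sampler and STEEP

Let $M$ be the Metropolis chain with proposal $Q$, and let $U$ be the Metropolis chain that proposes an independent draw from $u$. Our benchmark is the Small-World chain
$$S=\tfrac23M+\tfrac13U.$$
We state STEEP for a general ladder of distributions proportional to $w_iu$, for $i=0,\dots,H$, where level $0$ is the target.

**Algorithm 1.1 (STEEP).** Fix $s\in(0,1)$ and put $r_i=w_i/w_{i+1}$. One iteration consists of the following updates.

1. The exploring chain $H$ makes a Metropolis step for $w_H$.
2. For $i=H-1,\dots,0$, chain $i$ makes a Metropolis step for $w_i$ with probability $1-s$. Otherwise it draws $\sigma'$ from the samples of chain $i+1$, and moves from $\sigma$ to $\sigma'$ with probability $\min\{1,r_i(\sigma')/r_i(\sigma)\}$.

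Each level may use its own proposal for the Metropolis steps, whether local, long-range or mixed. The time index of the drawn sample is chosen independently of the states, so burn-in and thinning are allowed.

Section 2 defines the multiset samplers and states the results. Section 3 treats STEEP, which is not a Markov chain. Section 4 proves the spectral gap bounds. Section 5 gives examples, and Section 6 discusses the limits of the results.

## 2. Algorithms and Main Results

We begin with the sampler that Guan and Stephens describe.

**Algorithm 2.1 (Multiset sampler).** The state is $z=(z_1,\dots,z_m)\in\mathcal X^m$, with weight $W(z)=m^{-1}\sum_jL(z_j)$.

1. Choose $j$ uniformly, and form $z'$ by replacing $z_j$ with a draw from $Q(z_j,\cdot)$.
2. Move to $z'$ with probability $\min\{1,W(z')/W(z)\}$.

Call this kernel $P$. Each update costs one evaluation of the density. The state is regarded as a multiset, so $\mathbf{Gap}(P)$ is computed over symmetric functions of the copies. Our upper bounds therefore also hold for the chain on ordered tuples.

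At stationarity one copy follows $\pi$ and the others follow $u$. The first is released from its mode only when the others carry comparable weight. A long-range proposal from $u$ already offers this opportunity, as the first theorem makes precise.

**Theorem 2.1.** For every target with $L>0$, every proposal $Q$ and every $m\ge2$,
$$\frac{\mathbf{Gap}(Q)}{3m}\,\mathbf{Gap}(S)\le\mathbf{Gap}(P)\le30\,\mathbf{Gap}(S).$$
Moreover, whenever the denominator is positive,
$$\mathbf{Gap}(P)\le\frac{30\,\ell\,u(L\ge\ell)}{\pi(L<\ell)\,\pi(L\ge\ell)}.\tag{4}$$
Both upper bounds also hold for $m=1$.

**Remark (First-order transitions).** For $K>1$ we have $\ell\,u(L\ge\ell)\le\pi(\ell\le L<K\ell)+1/K$. So (4) gives slow mixing whenever a wide and unlikely range of energies separates two likely ranges, whatever the geometry of the model.

For the critical Potts model we obtain the exact exponent. Put
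$$\Delta=\log\frac q{2\sqrt{q-1}}-\frac{q-2}{4q}\log(q-1).$$
The *single-site proposal* gives a uniformly chosen site a uniformly chosen colour.

**Theorem 2.2.** Consider the mean-field Potts model with $q\ge3$ and $\beta=\beta_c$. Then $\Delta>0$, and $\mathbf{Gap}(P)\le d^Ce^{-\Delta d}$ for large $d$, uniformly over $m\ge1$ and symmetric proposals. With the single-site proposal and $\log m=o(d)$,
$$\mathbf{Gap}(P)=e^{-\Delta d+o(d)}.$$

The case $m=1$ is the plain Metropolis chain, so smoothing does not lower its exponent.

### 2.1 STEEP with a smoothed ladder

The marginal law of one copy is $m^{-1}\pi+(1-m^{-1})u$. For the Potts model, sizes $1=m_0\le\dots\le m_H$ therefore give the ladder
$$w_i=\frac{w+(m_i-1)Z}{1+(m_i-1)Z}.\tag{5}$$
The acceptance ratios of STEEP involve $Z$, and we grant the sampler this constant. It can then run a Metropolis chain on each marginal, at a cost that does not grow with $m_i$. Since $w\ge1$, both (5) and the tempered ladder $w_i=w^{1/t_i}$, with $1=t_0\le\dots\le t_H$, satisfy
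$$w=w_0\ge w_1\ge\dots\ge w_H\ge1.\tag{6}$$

When $w_H$ has the form (5), we also allow the exploring chain to be Algorithm 2.1 with $m=m_H$ copies, and to report its first copy. Otherwise we set $m=1$ below. Let
$$\bar x=\Big(\frac12,\frac1{2(q-1)},\dots,\frac1{2(q-1)}\Big),\qquad\mathcal O=\{\sigma:|x(\sigma)|\ge|\bar x|\}.$$

**Theorem 2.3.** Consider the mean-field Potts model with $q\ge3$ and $\beta=\beta_c$. Run Algorithm 1.1 with any ladder satisfying (6) and any symmetric proposals. Start all chains and copies from independent uniform configurations. The probability that any of them visits $\mathcal O$ within $n$ iterations is at most
$$\{m+(n+1)(H+1)\}\,(d+1)^{2q}\,e^{-\Delta d},$$
whereas $\liminf_d\pi(\mathcal O)>0$.

The factor in braces is, up to one, the total number of initial draws and updates. So STEEP needs $e^{\Delta d-O(\log d)}$ of them to approach $\pi$ in total variation, however many chains it uses. By Theorem 2.2, a single lazy Metropolis chain already attains this exponent.

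### 2.2 Smoothing block by block

An independent copy of the whole configuration is very unlikely to resemble an ordered phase. A copy of a short block is much more likely to do so. This suggests giving each block its own multiset.

Write $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_B$ and $u=u_1\otimes\dots\otimes u_B$, and let $Q_k$ be a proposal on $\mathcal X_k$.

**Algorithm 2.2 (Block multiset sampler).** The state is an array $z$ with entries $z_{kj}\in\mathcal X_k$, for $k\le B$ and $j\le m$. For $J\in\{1,\dots,m\}^B$, put $z_J=(z_{1J_1},\dots,z_{BJ_B})$. The weight is
$$W(z)=m^{-B}\sum_JL(z_J).$$

1. Choose $(k,j)$ uniformly, and form $z'$ by replacing $z_{kj}$ with a draw from $Q_k(z_{kj},\cdot)$.
2. Move to $z'$ with probability $\min\{1,W(z')/W(z)\}$.

The case $B=1$ is Algorithm 2.1. We again call the kernel $P$, and use functions that are symmetric in the copies of each block. A *sweep* is $mB$ updates, and the gap per sweep is
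$$\gamma=mB\,\mathbf{Gap}(P).$$
On $\{1,\dots,q\}^d$ we take $B=d/b$ blocks of $b$ sites, and $Q_k$ is the single-site proposal within block $k$. Both $b$ and $m$ may depend on $d$. Our main result locates the threshold in $m$.

**Theorem 2.4.** Consider the mean-field model in the ordered regime. Fix $\eta\in(0,1)$ and put
$$\Lambda=\inf_{1<\alpha\le2}\Big\{bD_\alpha+\frac{\log(d/b)}{\alpha-1}\Big\}.$$

(a) If $\log m\ge(1+\eta)\Lambda$, then $\gamma\ge d^{-C}$ for large $d$.

(b) If $\log m\le(1-\eta)\Lambda$, then $\gamma\le\exp(-d^c)$ for large $d$. If in addition $b/\log d\to\infty$, then $\gamma\le e^{-cd}$.

(c) Some choice of $m$ gives $\mathbf{Gap}(P)\ge d^{-O(1)}$ if and only if $b=O(\log d)$.

The threshold is $m=d^{1+o(1)}$ when $b=o(\log d)$. It is $m=e^{(1+o(1))bD_1}$ when $b/\log d\to\infty$. For blocks of one site, the same scale appears without any mean-field assumption.

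**Theorem 2.5.** Let $\pi$ be any positive distribution on $\{1,\dots,q\}^d$, and let $b=1$.

(a) If $m\ge q$, then $\gamma\ge\frac15e^{-2qd/m}$.

(b) Suppose that recolouring one site changes $\pi$ by a factor of at most $\kappa$. Let $x_1$ be the frequency of colour 1. For $\delta>2/d$ and any $t$ for which the denominator is positive,
$$\gamma\le11\kappa d\;\frac{\pi(t<x_1<t+\delta)+e^{-\delta^2d/(2m)}}{\pi(x_1\le t)\,\pi(x_1\ge t+\delta)}.$$

### 2.3 Connection with earlier work

The stationary law of Algorithm 2.1 is the symmetrization of $\pi\otimes u\otimes\dots\otimes u$. This is the law used by infinite swapping (Dupuis et al., 2012) with temperatures $1,\infty,\dots,\infty$. The functional $V$ in Section 4 is, for one block, the Dirichlet form of iterated importance resampling (Andrieu et al., 2018). Our bound on it is of the kind that Pozza and Zanella (2024) proved for multiproposal chains. Theorem 2.1 differs in that the copies persist and move by $Q$. Summing over a product of candidate sets, as Algorithm 2.2 does, is an idea of Neal (2003, 2011).

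Slow mixing on the mean-field Potts model is known for local chains (Cuff et al., 2012), for tempering (Bhatnagar and Randall, 2004), and for versions of the Equi-Energy sampler (Schmidler and Woodard, 2010; Ebbers and Löwe, 2019). Schmidler and Woodard also used hitting times for samplers that are not Markov. Theorem 2.3 covers all ladders satisfying (6) and all symmetric long-range proposals. It gives the exact exponent, and its bound grows only linearly with the number of chains.

Our lower bounds on $\gamma$ use decomposition into overlapping pieces, in the manner of Madras and Randall (2002). Theorem 2.5(a) is a discrete relative of Poincaré inequalities for Gaussian convolutions and other mixtures (Chen et al., 2021). The threshold $\Lambda$ comes from a detection problem, and its regimes parallel the boundary for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). The Rényi estimate (12) is of the type used in channel resolvability (Hayashi, 2006). For one block, $e^\Lambda$ matches the importance sampling size of Chatterjee and Diaconis (2018).

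## 3. Hitting Time of STEEP

We first compute the barrier. We then show that, until the barrier is crossed, exchanging histories cannot raise the law of a chain above a fixed multiple of $w_iu$.

**Lemma 3.1.** Let $q\ge3$ and $\beta=\beta_c$. Put $h=\exp\{\frac{\beta d}2(|\bar x|^2-1/q)\}$, so that $\mathcal O=\{w\ge h\}$.

(a) The minimum of $G$ is $0$. Its maximum on each segment $[p^0,p^a]$ is $G(\bar x)=\Delta>0$.

(b) $1\le Z\le(d+1)^q$ and $h\,u(\mathcal O)\le(d+1)^qe^{-\Delta d}$.

(c) $\pi(\mathcal O)$ converges to a limit in $(0,1)$.

*Proof.* By (F2), $\min G=G(p)=G(p^0)=0$. Along the line $(y,\frac{1-y}{q-1},\dots,\frac{1-y}{q-1})$, the derivative of $G$ is
$$\log\frac{(q-1)y}{1-y}-\beta_c\,\frac{qy-1}{q-1}.$$
It vanishes at $y=1/q$, $1/2$ and $1-1/q$. It has no other zero, because its own derivative has at most two. The point $p$ is one of these zeros, and Rolle's theorem gives another strictly between $p^0$ and $p$. Hence $p_1=1-1/q$, and the maximum on the segment is at $\bar x$. Substitution gives $G(\bar x)=\Delta$, which is positive because $\bar x$ is not a phase.

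By (F1), $Z\le\sum_xe^{-dG(x)}\le(d+1)^q$, and $Z\ge1$ because $w\ge1$. By (F1) and (F3), $u(\mathcal O)\le(d+1)^qe^{-dD(\bar x\|p^0)}$. This proves (b). Part (c) follows from (F2), since $|p^0|<|\bar x|<|p|$. ∎

*Proof of Theorem 2.3.* List the updates in the order of execution. Let $\nu_{i,k}(\sigma)$ be the probability that the $k$th sample of chain $i$ is $\sigma$ and that no chain or copy has visited $\mathcal O$ up to and including that update. We claim that
$$\nu_{i,k}\le Zw_iu\qquad\text{for all }i,k.\tag{7}$$
For $k=0$ this holds because $Zw_i\ge1$.

If the exploring chain is a Metropolis chain, (7) holds for $i=H$ because $w_Hu$ is invariant. Suppose it is a multiset sampler, and put $\bar w(z)=m^{-1}\sum_jw(z_j)\ge1$. The measure $\bar w\,u^{\otimes m}$ is invariant and dominates the initial law, so it dominates the law at every time. Its first marginal is
$$\frac{w+(m-1)Z}m\,u\le Zw_Hu.$$

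Now let $i<H$, and assume (7) for all earlier updates. A Metropolis step contributes at most $(1-s)Zw_i(\sigma)u(\sigma)$ to $\nu_{i,k}(\sigma)$, by invariance.

A step that draws from the history ends at $\sigma$ only if $\sigma$ is proposed, or if the chain is at $\sigma$ and rejects. The probability that $\sigma$ is proposed before any visit to $\mathcal O$ is at most an average of earlier values $\nu_{i+1,k'}(\sigma)$. It is therefore at most $Zw_{i+1}(\sigma)u(\sigma)$. Since $r_i\ge1$ everywhere, a chain at $\sigma$ accepts with probability at least $1/r_i(\sigma)$, whatever is proposed. So this kind of step contributes at most
$$sZu(\sigma)\Big\{w_{i+1}(\sigma)+w_i(\sigma)\Big(1-\frac1{r_i(\sigma)}\Big)\Big\}=sZw_i(\sigma)u(\sigma).$$
This proves (7). No independence between a chain and the history it reads was used.

The first visit to $\mathcal O$ cannot come from copying an earlier sample. It therefore occurs at an initial draw or at a Metropolis step. Each of the $H+m$ initial draws lies in $\mathcal O$ with probability $u(\mathcal O)$. By (7), a given Metropolis step with proposal $Q$ makes the first visit with probability at most
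$$\sum_{\sigma\notin\mathcal O}Zw_i(\sigma)u(\sigma)Q(\sigma,\mathcal O)\le Zh\,u(\mathcal O).$$
Here we used that $w_i\le w<h$ outside $\mathcal O$ and that $Q$ preserves $u$. The same bound holds for a multiset update, because $\bar w<h$ while all copies are outside $\mathcal O$. Summing over draws and updates and applying Lemma 3.1 finishes the proof. ∎

## 4. Spectral Gaps

We view the array as one configuration from $\pi$ hidden among independent noise. If the array reveals which side of a bottleneck the configuration lies on, the bottleneck survives smoothing. If different modes give overlapping laws for the array, the sampler can move between them.

### 4.1 The hidden configuration

For a measure $\mu$ on $\mathcal X$, define a measure $\mu^*$ on arrays as follows. Choose $J$ uniformly, draw $X$ from $\mu$, and set $z_J=X$. Fill the remaining *free* entries independently from the $u_k$. The map $\mu\mapsto\mu^*$ is linear and preserves inequalities. Under $u^*$ all entries are independent.

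The stationary law of $P$ is $\pi^*=Wu^*$. Given $z$, the index $J$ has probability proportional to $L(z_J)$. For a symmetric function $F$ we may fix $J=(1,\dots,1)$ and regard $F$ as a function of $X$ and the free entries. Unmarked expectations refer to $X\sim\pi$.

Let $M_k$ be the Metropolis chain for $\pi$ that applies $Q_k$ to block $k$, and put $\mathcal E_M=\sum_k\mathcal E_{M_k}$. We use three further forms:

- $\mathcal E(F)=mB\,\mathcal E_P(F)$, so that $\gamma=\inf_F\mathcal E(F)/\operatorname{Var}F$.
- $\mathcal E^{\rm hid}(F)$ is $\mathcal E_M$ applied in the variable $X$ and averaged over the free entries.
- $\mathcal E^{\rm free}(F)$ is the sum, over free entries, of the corresponding $\mathcal E_{Q_k}$ applied in that entry and averaged over the other variables.

If $B=1$, set $\kappa=1$. Otherwise let $\kappa\ge1$ bound the factor by which one block proposal can change $L$.

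**Lemma 4.1.** For symmetric $F$,
$$\mathcal E^{\rm hid}(F)+\mathcal E^{\rm free}(F)\le\mathcal E(F)\le\kappa\{\mathcal E^{\rm hid}(F)+\mathcal E^{\rm free}(F)\}.$$
Also $\gamma\le2\kappa$.

*Proof.* By definition,
$$\mathcal E(F)=\frac12\sum_{k,j}\int u^*(dz)\,Q_k(z_{kj},dz'_{kj})\min\{W(z),W(z')\}\,(F(z')-F(z))^2.$$
The minimum is at least $m^{-B}\sum_J\min\{L(z_J),L(z'_J)\}$, and at most $\kappa$ times this quantity. When $B=1$ the two are equal, because only one term of $W$ changes. Substitute this sum for the minimum. By symmetry every $J$ contributes equally. The terms with $j=J_k$ give $\mathcal E^{\rm hid}$, and the others give $\mathcal E^{\rm free}$.

For the last claim, take $F=\sum_jg(z_{1j})$ with $g$ bounded and nonconstant. Then
$$\mathcal E^{\rm hid}(F)+\mathcal E^{\rm free}(F)\le2\operatorname{Var}_\pi g+2(m-1)\operatorname{Var}_{u_1}g=2\operatorname{Var}F.\qquad∎$$

For $f\in L^2(\pi)$, let
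$$V(f)=\mathbb E\operatorname{Var}(f(X)\mid z).$$
This is the least mean squared error of an estimate of $f(X)$ from the array. The next bound has no factor of $m$, which matters because $m$ may be exponentially large.

**Lemma 4.2.** For $f\in L^2(\pi)$,
$$\gamma\operatorname{Var}_\pi f\le\kappa\{2\mathcal E_M(f)+10B\,V(f)\}.$$

*Proof.* The function $F(z)=\mathbb E[f(X)\mid z]$ is symmetric, and $\operatorname{Var}F=\operatorname{Var}_\pi f-V(f)$. Writing $F=f(X)+(F-f(X))$ gives
$$\mathcal E^{\rm hid}(F)\le2\mathcal E_M(f)+2\mathcal E^{\rm hid}(F-f(X))\le2\mathcal E_M(f)+4B\,V(f).$$

For the free part we may assume $m\ge2$. Fix a block $k$ and put
$$g_j=\Pr(J_k=j\mid z),\qquad F_j^+=\mathbb E[f(X)\mid z,J_k=j],\qquad F_j^-=\mathbb E[f(X)\mid z,J_k\ne j].$$
In the sum from the proof of Lemma 4.1, the free terms for the entry $(k,j)$ have total weight
$$(1-g_j)W(z)=m^{-B}\sum_{J:\,J_k\ne j}L(z_J).$$
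Neither this weight nor $F_j^-$ depends on $z_{kj}$. Now use
$$(F(z')-F(z))^2\le2(F(z')-F_j^-)^2+2(F(z)-F_j^-)^2$$
and the reversibility of $Q_k$. These free terms then contribute at most $2\,\mathbb E[(1-g_j)(F_j^--F)^2]$.

We have $(1-g_j)(F_j^--F)=-g_j(F_j^+-F)$. If $g_j\le1/2$, it follows that
$$(1-g_j)(F_j^--F)^2\le g_j(F_j^+-F)^2.$$
By Jensen's inequality, the right sides sum to at most $\operatorname{Var}(f(X)\mid z)$. At most one $j$ has $g_j>1/2$. For that $j$, Jensen's inequality bounds the left side by $\operatorname{Var}(f(X)\mid z)$ directly. Summing over blocks gives $\mathcal E^{\rm free}(F)\le4B\,V(f)$.

Lemma 4.1 now yields
$$\gamma\{\operatorname{Var}_\pi f-V(f)\}\le\kappa\{2\mathcal E_M(f)+8B\,V(f)\}.$$
Add the inequality $\gamma V(f)\le2\kappa V(f)$. ∎

### 4.2 Proofs of Theorems 2.1 and 2.5

*Proof of Theorem 2.1.* Here $B=\kappa=1$. For $m\ge2$, writing the conditional variance as a sum over pairs gives
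$$V(f)=\frac{m-1}2\int\frac{L(z_1)L(z_2)}{\sum_jL(z_j)}\,(f(z_1)-f(z_2))^2\,u^{\otimes m}(dz).\tag{8}$$
The fraction is at most $\min\{L(z_1),L(z_2)\}$, so $V(f)\le(m-1)\mathcal E_U(f)$. This also holds for $m=1$, where $V=0$. By Lemma 4.2,
$$m\,\mathbf{Gap}(P)\operatorname{Var}_\pi f\le2\mathcal E_M(f)+10(m-1)\mathcal E_U(f)\le30m\,\mathcal E_S(f).$$
This proves the upper bound.

The chain $S$ is itself a Metropolis chain, with proposal $Q'=\frac23Q+\frac13u$. For $f=\mathbf 1\{L\ge\ell\}$,
$$\mathcal E_S(f)=\int_{L(\sigma)<\ell}L(\sigma)\,Q'(\sigma,\{L\ge\ell\})\,u(d\sigma)\le\ell\,u(L\ge\ell).$$
This proves (4).

For the lower bound, (8) gives $V(f)\ge\frac12\mathcal E_U(f)$ when $m=2$. Adding an independent point to the multiset cannot reduce the estimation error, so the same inequality holds for all $m\ge2$.

Given a symmetric $F$, put $f(X)=\mathbb E[F\mid X]$ and $v=\mathbb E(F-f(X))^2$. Jensen's inequality, the minimizing property of $V$, and tensorization of the Poincaré inequality give, respectively,
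$$\mathcal E_M(f)\le\mathcal E^{\rm hid}(F),\qquad V(f)\le v,\qquad\mathbf{Gap}(Q)\,v\le\mathcal E^{\rm free}(F).$$
Since $\operatorname{Var}F=\operatorname{Var}_\pi f+v$ and $\mathbf{Gap}(S)\le2$,
$$\mathbf{Gap}(S)\operatorname{Var}F\le\tfrac23\mathcal E_M(f)+\tfrac23V(f)+2v\le\tfrac23\mathcal E^{\rm hid}(F)+\tfrac83v.$$
Multiply by $\mathbf{Gap}(Q)\le2$ and use Lemma 4.1. We obtain $\mathbf{Gap}(Q)\,\mathbf{Gap}(S)\operatorname{Var}F\le3\mathcal E(F)$. ∎

*Proof of Theorem 2.5.* (a) At one site, let $N_a$ count the copies of colour $a$. If the hidden colour is $a$, the copies have density $qN_a/m$ relative to the uniform law. For two different hidden colours $a,a'$, the affinity therefore satisfies
$$1-\mathcal A=\frac q{2m}\,\mathbb E_{u^*}\big(\sqrt{N_a}-\sqrt{N_{a'}}\big)^2\le\frac q{2m}\,\mathbb E_{u^*}\frac{(N_a-N_{a'})^2}{N_a+N_{a'}}\le\frac q{2m}.$$
Here $0/0=0$. The last step holds because $N_a$ is binomial with parameter $1/2$, given $N_a+N_{a'}$.

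By (1), the array laws for any two hidden configurations have overlap at least
$$\tfrac12\Big(1-\frac q{2m}\Big)^{2d}\ge\tfrac12e^{-2qd/m}.$$
Define $f$ and $v$ from a symmetric $F$ as in the preceding proof. Since $\mathbf{Gap}(Q_k)=1$, we have $v\le\mathcal E^{\rm free}(F)\le\mathcal E(F)$. Averaging (2) over two independent configurations from $\pi$ gives $\operatorname{Var}_\pi f\le4e^{2qd/m}v$. Hence $\operatorname{Var}F\le5e^{2qd/m}\mathcal E(F)$.

(b) Put $f=\mathbf 1\{x_1>t+\delta/2\}$ and $\zeta=\pi(t<x_1<t+\delta)$. A single-site move changes $f$ only if it starts in this interval, so $\mathcal E_M(f)\le d\zeta/2$.

The number of entries of colour 1 in the array is $d\,x_1(X)$ plus an independent binomial variable with parameters $d(m-1)$ and $1/q$. Subtract the mean of the binomial, and estimate $f(X)$ by comparing the result with $d(t+\delta/2)$. Hoeffding's inequality gives $V(f)\le\zeta+e^{-\delta^2d/(2m)}$. Now apply Lemma 4.2. ∎

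### 4.3 Decomposition into product measures

We return to the mean-field model in the ordered regime. For $x\in\mathcal T$, put
$$\hat x_a=\frac{e^{\beta x_a}}{\sum_{a'}e^{\beta x_{a'}}},\qquad\Phi(x)=\log\Big(\frac1q\sum_ae^{\beta x_a}\Big)-\frac\beta2\Big(|x|^2+\frac1q\Big),$$
and let $\mu_x=\hat x^{\otimes d}$ and $\rho_x=e^{d\Phi(x)}/Z$. Direct substitution gives
$$\rho_x\mu_x(\sigma)=\pi(\sigma)\,e^{-\beta d|x-x(\sigma)|^2/2},$$
a discrete form of the Hubbard–Stratonovich transformation. Therefore
$$\rho_x\mu_x\le\pi\le\sum_{y\in\mathcal T}\rho_y\mu_y.\tag{9}$$
The Gibbs variational formula gives $\Phi(x)=\max_y\{-G(y)-\frac\beta2|x-y|^2\}$, where $y$ ranges over the simplex. Hence
$$-G(x)\le\Phi(x)\le-\min G.\tag{10}$$

Two types are *neighbours* if they differ by recolouring one site. They are *linked* if they are neighbours or if $\omega(\mu_x^*,\mu_y^*)\ge1/2$. A *peak* is a type with no neighbour of larger $\Phi$. Fix a maximizer $x^\circ$ of $\Phi$ on $\mathcal T$.

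**Lemma 4.3.** Let $K\ge1$. Suppose that each type $x$ is joined to $x^\circ$ by a path of linked types on which $\rho\ge\rho_x/K$. Then $\gamma\ge d^{-C}/K$, where $C$ depends only on $q$ and $\beta$.

*Proof.* Let $F$ be symmetric, with mean $f_x$ and variance $v_x$ under $\mu_x^*$. When $X\sim\mu_x$, all sites of $X$ and of the free entries are independent. The Efron–Stein inequality bounds $v_x$ by half the sum of the mean squared changes from resampling one site.

A given single-site change is proposed by $Q_k$ with probability $1/(bq)$. If it changes $X$, then $M_k$ accepts it with probability at least $e^{-\beta}$. So (9) and Lemma 4.1 give
$$\rho_xv_x\le e^\beta qd\,\mathcal E(F).\tag{11}$$

For neighbours $x,y$ we have $|\log\hat x_a-\log\hat y_a|\le2\beta/d$, and so $\mu_x\ge e^{-2\beta}\mu_y$. Thus every linked pair has overlap at least $\omega_0=\min\{1/2,e^{-2\beta}\}$. After removing loops, each path has at most $|\mathcal T|$ steps. Applying (2) and (11) along it gives
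$$\rho_x(f_x-f_{x^\circ})^2\le4\omega_0^{-1}|\mathcal T|^2Ke^\beta qd\,\mathcal E(F).$$
Finally, the second inequality in (9) gives
$$\operatorname{Var}F\le\sum_x\rho_x\{v_x+(f_x-f_{x^\circ})^2\}\le d^CK\,\mathcal E(F).\qquad∎$$

**Lemma 4.4.** As $d\to\infty$, all peaks lie within $o(1)$ of the union of the segments $[p^0,p^a]$.

*Proof.* The function $\Phi$ has gradient $\beta(\hat x-x)$ and bounded second derivatives. At a peak, let $a$ and $a'$ index the smallest and largest coordinates of $\hat x-x$. These coordinates sum to zero, so $x_a\ge\hat x_a>0$, and a site can be recoloured from $a$ to $a'$. This does not increase $\Phi$, so $|\hat x-x|=O(1/d)$.

Let $x$ now be a limit point of peaks. Then $\hat x=x$, so every coordinate is positive and $x_ae^{-\beta x_a}$ does not depend on $a$. Either $x=p^0$, or $x$ takes two values and the larger exceeds $1/\beta$.

Suppose the larger value occurs at two coordinates $a,a'$. The second derivative of $\Phi$ at $x$ in the direction $e_a-e_{a'}$ is $2\beta(\beta x_a-1)>0$. So $\Phi$ is strictly convex in this direction near $x$, and nearby types cannot be peaks. This is a contradiction.

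Hence $q-1$ coordinates of $x$ share a value $\xi<1/q$. The equation $\hat x=x$ says that $\xi$ solves (3), so $\xi\ge\xi_*$. This places $x$ on one of the segments. ∎

*Proof of Theorem 2.2.* For the upper bound, take $\ell=h/Z$ in (4) and use Lemma 3.1.

For the lower bound, start at any type $x$ and climb through neighbours to a peak. By Lemma 4.4, we can continue to $x^\circ$ through neighbours that stay within $o(1)$ of the segments. On this part of the path, (10) and Lemma 3.1(a) give $\Phi\ge-\Delta-o(1)$, while $\Phi(x)\le0$. So Lemma 4.3 applies with $K=e^{\Delta d+o(d)}$. The result follows because $\mathbf{Gap}(P)=\gamma/m$. ∎

### 4.4 Proof of Theorem 2.4

*Part (a).* We show that the array laws of all peaks are close to pure noise.

Let $r$ be a probability vector. Under $(r^{\otimes d})^*$ the blocks are independent. The copies in one block have density $Y=m^{-1}\sum_jR_j$ relative to the uniform law, where $R_j$ is the density of $r^{\otimes b}$ at the $j$th copy. Under $u^*$, the $R_j$ are independent with mean $1$ and $\alpha$th moment $e^{(\alpha-1)bD_\alpha(r)}$.

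For $1<\alpha\le2$, we have $(\sqrt Y-1)^2\le|Y-1|^\alpha$. For independent centred variables $T_j$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jT_j|^\alpha\le2\sum_j\mathbb E|T_j|^\alpha$. Also $\mathbb E_{u^*}|R_j-1|^\alpha\le2\,\mathbb E_{u^*}R_j^\alpha$. Hence
$$1-\mathcal A\big((r^{\otimes d})^*,u^*\big)\le\frac B2\,\mathbb E_{u^*}(\sqrt Y-1)^2\le2B\,m^{1-\alpha}e^{(\alpha-1)bD_\alpha(r)}.\tag{12}$$

Fix $\alpha_0\in(1,2]$ with $D_{\alpha_0}\le(1+\eta/3)D_1$. Replacing any $\alpha<\alpha_0$ by $\alpha_0$ increases the expression defining $\Lambda$ by a factor of at most $1+\eta/3$. So some $\alpha\in[\alpha_0,2]$ satisfies
$$bD_\alpha+\frac{\log B}{\alpha-1}\le(1+\eta/3)\Lambda.$$

The function $\sum_ar_a^\alpha$ is convex and is smallest at $p^0$. On the segments it is therefore at most its value at $p$. By Lemma 4.4, and since $|\hat x-x|=O(1/d)$ at peaks, we have $D_\alpha(\hat x)\le(1+o(1))D_\alpha$, uniformly over peaks and $\alpha\in[\alpha_0,2]$. For $r=\hat x$ and large $d$, the right side of (12) is thus at most
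$$2\exp\{-(\alpha_0-1)\eta\Lambda/2\}.$$
This tends to zero, because $\Lambda\ge bD_1+\log(d/b)\to\infty$.

By (1), the measures $\mu_x^*$ for peaks $x$ are uniformly within $o(1)$ of $u^*$ in total variation. So any two peaks are linked. From any type, climb to a peak and then jump to $x^\circ$. Lemma 4.3 applies with $K=1$.

*Part (b).* We show that the array reveals the phase. If the first claim failed, there would be a subsequence along which $\gamma>\exp(-d^c)$ eventually, for every $c>0$. It therefore suffices to consider sequences with $b/\log d\to\theta\in[0,\infty]$.

Take $\delta>0$ so small that distinct phases are more than $5\delta$ apart; we reduce it further in each case below. Let $f$ indicate that the type is within $2\delta$ of $p$. By (F2), $\operatorname{Var}_\pi f\ge c$. By (F1), the types farther than $\delta$ from every phase have total probability at most $e^{-cd}$. A single-site move that changes $f$ starts at such a type, so $\mathcal E_M(f)\le de^{-cd}$.

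Put $F=\mathbb E[f(X)\mid z]$. Since $f$ is an indicator,
$$V(f)=\mathbb E[F(1-F)]\le\mathbb E\min\{F,1-F\}=\omega\big((f\pi)^*,((1-f)\pi)^*\big).$$
By (F1), the restriction of $\pi$ to type $x$ is at most $(d+1)^qx^{\otimes d}$. Overlap is subadditive in each argument. So (1) and Lemma 4.2 give
$$\gamma\le d^C\Big(e^{-cd}+\max_{x,y}\mathcal A_{x,y}^B\Big).\tag{13}$$
Here $x$ ranges over types within $\delta$ of $p$, and $y$ over types within $\delta$ of another phase. The number $\mathcal A_{x,y}$ is the affinity between the laws of the copies in one block, when the hidden block has law $x^{\otimes b}$ or $y^{\otimes b}$.

For a set $E$ of block configurations, write $\varepsilon_x,\varepsilon_y,\varepsilon_0$ for its probabilities under $x^{\otimes b}$, $y^{\otimes b}$ and the uniform law. If $\varepsilon_x\ge\varepsilon_y$, then
$$1-\mathcal A_{x,y}\ge\frac{(\varepsilon_x-\varepsilon_y)^2}{8(\varepsilon_x+m\varepsilon_0)}.\tag{14}$$
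To see this, let $T$ be the number of copies in $E$, minus $(m-1)\varepsilon_0$. Under the two laws $\nu,\nu'$, its means are $\varepsilon_x$ and $\varepsilon_y$, and both second moments are at most $\varepsilon_x+m\varepsilon_0$. Cauchy–Schwarz gives
$$(\varepsilon_x-\varepsilon_y)^2\le\sum\big(\sqrt\nu-\sqrt{\nu'}\big)^2\cdot\sum T^2\big(\sqrt\nu+\sqrt{\nu'}\big)^2\le2(1-\mathcal A_{x,y})\cdot4(\varepsilon_x+m\varepsilon_0).$$

We now choose $E$ according to $\theta$.

*Case $\theta=\infty$.* Here $\Lambda/b\to D_1$, so eventually $m\le e^{(1-\eta/2)bD_1}$. Let $E$ consist of the blocks whose type is within $2\delta$ of $p$. For small $\delta$, (F1) shows that $1-\varepsilon_x$, $\varepsilon_y$ and $m\varepsilon_0$ are all at most $e^{-cb}$. Split the affinity according to whether some copy lies in $E$. This gives
$$\mathcal A_{x,y}\le\sqrt{1-\varepsilon_x}+\sqrt{\varepsilon_y+m\varepsilon_0}\le e^{-c'b}.$$
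By (13), $\gamma\le e^{-c''d}$. This also proves the second claim of (b).

*Case $\theta=0$.* Taking $\alpha=2$ gives $\Lambda\le(1+o(1))\log d$, so eventually $m\le d^{1-\eta/2}$. Let $E$ be the event that the first site of the block has colour 1. Then $\varepsilon_x-\varepsilon_y\ge c$ for small $\delta$. By (14),
$$B(1-\mathcal A_{x,y})\ge cB/m\ge d^{\eta/4}.$$
Since $\mathcal A^B\le e^{-B(1-\mathcal A)}$, the claim follows from (13).

*Case $0<\theta<\infty$.* Put $\psi(\alpha)=(\alpha-1)D_\alpha$. Then $\psi''>0$ and $\psi'(1)=D_1>0$. Let
$$\lambda=\min_{1<\alpha\le2}\frac{1+\theta\psi(\alpha)}{\alpha-1},$$
and let $\alpha_*$ be a minimizer. We have $m\le d^{(1-\eta)\lambda+o(1)}$. Optimality gives $\theta\psi'(\alpha_*)\le\lambda$, with equality unless $\alpha_*=2$.

Let $\tilde p$ be the probability vector proportional to $(p_a^\alpha)_a$. Then
$$D(\tilde p\|p^0)=\alpha\psi'-\psi,\qquad D(\tilde p\|p)=(\alpha-1)\psi'-\psi.$$
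Define two exponents:
$$\begin{aligned}
\chi_1(\alpha)&=1-\theta D(\tilde p\|p)=1+\theta\psi-(\alpha-1)\theta\psi',\\
\chi_2(\alpha)&=1-2\theta D(\tilde p\|p)+\theta D(\tilde p\|p^0)=1+\theta\psi+(2-\alpha)\theta\psi'.
\end{aligned}$$
The optimality condition gives $\chi_1(\alpha_*)\ge0$ and $\chi_2(\alpha_*)=\lambda$. Also $\chi_1'=-(\alpha-1)\theta\psi''<0$. So we may fix $\alpha\in(1,\alpha_*)$ with
$$\chi_1(\alpha)>0,\qquad\chi_2(\alpha)>(1-\eta/2)\lambda.$$

Let $E$ consist of the blocks of one type, chosen as close as possible to $\tilde p$. By (F1), uniformly in $x$ and $y$,
$$\varepsilon_x=d^{-\theta D(\tilde p\|x)+o(1)},\qquad\varepsilon_y=d^{-\theta D(\tilde p\|y)+o(1)},\qquad\varepsilon_0=d^{-\theta D(\tilde p\|p^0)+o(1)}.$$
The divergence of $\tilde p$ from $p$ is strictly smaller than its divergence from any other phase. The difference is $\psi'(\alpha)>0$ for $p^0$, and $(\tilde p_1-\tilde p_a)\log(p_1/p_a)>0$ for $p^a$ with $a\ge2$. Hence $\varepsilon_y\le\varepsilon_x/2$ for small $\delta$ and large $d$.

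Since $B=d^{1-o(1)}$, (14) gives
$$B(1-\mathcal A_{x,y})\ge\frac1{64}\min\Big\{B\varepsilon_x,\frac{B\varepsilon_x^2}{m\varepsilon_0}\Big\}\ge d^{\,\min\{\chi_1,\;\chi_2-(1-\eta)\lambda\}-C\delta-o(1)}.$$
The exponent is positive for small $\delta$, and (13) completes the proof of (b).

*Part (c).* If $b=O(\log d)$, then $\Lambda=O(\log d)$. The choice $m=\lceil e^{2\Lambda}\rceil$ is polynomial, and (a) applies.

Conversely, $\mathbf{Gap}(P)\le2e^\beta/m$ by Lemma 4.1, so an inverse polynomial gap forces $m=d^{O(1)}$. If $b/\log d\to\infty$ along a subsequence, then $\log m=o(\Lambda)$ there. Part (b) then gives a contradiction. ∎

## 5. Applications

For the mean-field model, Algorithm 2.2 can be run without listing the $m^B$ terms of $W$. For each block, store the polynomial in $q$ variables whose coefficients count its copies by type. The product of these polynomials counts the configurations $z_J$ by type. So the ratio $W(z')/W(z)$ takes $d^{O(q)}$ arithmetic operations. The same recursion draws $J$ given $z$, which turns a stationary array into a sample from $\pi$.

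### 5.1 Three colours at the transition

For $q=3$ and $\beta=\beta_c=4\log2$, we have $p=(2/3,1/6,1/6)$ and
$$\Delta=\log3-\tfrac{19}{12}\log2,\qquad D_1=\tfrac13\log2,\qquad D_2=\log\tfrac32.$$
The threshold for the one-block sampler is $m=2^{d/3+o(d)}$ copies.

Suppose instead that $b/\log d\to\theta>0$. The minimizer is $\alpha=2$ as long as $\chi_1(2)\ge0$, which means
$$\theta\le\big(\tfrac{16}9\log2-\log3\big)^{-1}\approx7.48.$$
In this range the threshold is $m=d^{1+o(1)}(3/2)^b$. Above it, a polynomial number of copies gives a polynomial relaxation time, on a model where simulated tempering is exponentially slow (Bhatnagar and Randall, 2004).

### 5.2 The Ising model

For $q=2$ and $\beta>2$, parallel tempering mixes in polynomial time (Madras and Zheng, 2003). The one-block multiset sampler with single-site proposals has an exponentially small gap for every $m$. Indeed, if $m\le e^{dD_1/2}$ then Theorem 2.4(b) applies, and otherwise $\mathbf{Gap}(P)\le2/m$. On this model the one-block sampler is exponentially slower than tempering.

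## 6. Discussion

Averaging over whole copies removes the dimension-dependent penalty from the idealized sampling chain, but it improves the exploring chain's gap by at most a constant factor per update. At the critical point of the mean-field Potts model, additional chains cannot lower the exponent under condition (6).

Blockwise averaging succeeds because a short array represents exponentially many configurations. Since $B\Lambda\ge dD_1$, Theorem 2.4 shows that a polynomial number of sweeps requires $m^B\ge e^{(1-o(1))dD_1}$ terms, for every block size. In the mean-field model the sum is cheap, although similar counting also samples that model directly. For a general target, evaluating $W$ is a partition function computation. Theorem 2.5(a) bounds the number of sweeps and makes no claim about their cost.

Three cases lie outside these results. We have not treated the version of Leman et al. in which some coordinates are shared by all copies. In Theorem 2.3, only the exploring chain may carry several copies, and the other chains run on the marginals. Finally, the threshold for growing blocks is proved only for mean-field models. It would be interesting to know whether it holds on a lattice, with $D_\alpha$ replaced by the Rényi divergence per site of a pure phase.
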